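# Regulation to Solutions of Semidefinite Programs with Uncoordinated Stepsizes: Exact Conditions and Application to AC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual subgradient controller can steer a network of dynamical systems to the solution of a semidefinite program (SDP) when all systems use the same diminishing stepsize. This paper determines how much of that agreement is needed. Each system chooses its own stepsizes, subject to common bounds $\gamma_k\le\alpha_{i,k}\le\eta_k$. For nonincreasing stepsizes and periodically sampled stable linear systems, regulation is guaranteed for every problem if and only if a harmonic sum of the upper bounds tends to zero. With polynomial lower bounds, the condition reads $\eta_k=o(1/\log k)$. For nonlinear systems and an unspecified nonsummable lower bound, the exact condition is $\sum_k\eta_k/k<\infty$. The ratios of the stepsizes may oscillate without bound. If stepsizes are allowed to increase, the guarantee holds only when the two bounds merge, in a sense that is also made exact. The results are applied to inverters that pursue an SDP relaxation of the AC optimal power flow problem.

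## I. Introduction

This paper examines the coordination required by the feedback controller of Dall'Anese, Dhople, and Giannakis [1], [2], an early instance of feedback optimization [3]. Each node of a network updates a Lagrange multiplier from the measured output of its own dynamical system, and turns that multiplier into a new reference. The analysis in [1] lets the stepsize be any sequence between a nonsummable lower envelope $\gamma_k$ and a square-summable upper envelope $\eta_k$. However, all nodes must pick the *same* sequence. Since the systems typically have different owners, it is natural to ask whether an operator could publish the two envelopes and leave the rest to the nodes. The difficulty is that the dual function of an SDP is in general nonsmooth. Its value is not monotone along the iterates, and once the stepsize ratios move, the usual argument based on a fixed distance to the optimum fails too.

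Earlier treatments of unequal stepsizes restrict either the problem or the ratios. Heterogeneous stepsizes in feedback optimization are studied in [5] for quadratic programs with a regularized Lagrangian. The dual method of [6] admits local diminishing stepsizes that remain on a common time scale. Variable-metric Fejér arguments [7] need the normalized gains to have a nonsingular limit, while two-time-scale theory [8] fixes which variables are the slow ones. Arbitrary decreasing matrix gains appear in the regret analyses of [9], [10], which control averages over a bounded domain. A controller, in contrast, acts through its *last* iterate. With scalar stepsizes, the last iterate loses at most a logarithmic factor [11], and Beretta, Cesari, Colomboni, and Paudice [12] recently removed this factor in fixed dimension for a constant stepsize.

Here the admissible envelopes are characterized exactly. Let $\ell_m$ be the number of steps after step $m$ that the lower envelope needs to add up to one. For nonincreasing local stepsizes, the decisive condition is

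$$\sum_{j=1}^{\ell_m}\frac{\eta_{m+j}}{j}\to0\qquad\text{as } m\to\infty .$$

Sufficiency (Theorem 1) rests on a last-iterate bound for arbitrary decreasing matrix gains, which extends the geometric argument of [12] to a moving metric. Necessity (Theorem 2) is shown on a three-node SDP. Thus the logarithm removed in [12] returns in dimension three when stepsizes are local, and it can prevent convergence altogether. Theorem 3 gives the exact condition when monotonicity is dropped. The proofs also cover systems that track their references instantly, and the characterizations appear to be new even for the plain subgradient method. For distribution networks, they allow each inverter to choose its own gains and its own decay exponent.

## II. Problem Formulation

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. A vector $\mathbf g$ is an $\epsilon$-subgradient of $\phi$ at $\mathbf z$ if $\phi(\mathbf z')\ge\phi(\mathbf z)+\mathbf g^{\mathsf T}(\mathbf z'-\mathbf z)-\epsilon$ for all $\mathbf z'$. Node variables without a node index are stacked.

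As in [1], consider systems with constant exogenous inputs $\mathbf d_i$,

$$\dot{\mathbf x}_i=\mathbf f_i(\mathbf x_i,\mathbf d_i,\mathbf u_i),\qquad \mathbf y_i=\mathbf r_i(\mathbf x_i,\mathbf d_i),\qquad i=1,\dots,N, \tag{1}$$

whose desired outputs are defined by

$$\text{(P1)}\qquad\min_{\mathbf V\in\mathcal V,\ \mathbf u\in\mathcal Y}\ H(\mathbf V)+J(\mathbf u)\quad\text{subject to}\quad \mathbf s(\mathbf V,\mathbf u):=\mathbf h(\mathbf V)+\mathbf C\mathbf u+\mathbf D\mathbf d=\mathbf 0 .$$

Here $\mathcal V$ is a set of positive semidefinite matrices, $\mathcal Y=\prod_i\mathcal Y_i\subset\mathbb R^n$, the map $\mathbf h$ is affine with values in $\mathbb R^n$, and $\mathbf C$ is block diagonal. The local costs are $J(\mathbf u)=\sum_i(\frac12\mathbf u_i^{\mathsf T}\mathbf A_i\mathbf u_i+\mathbf b_i^{\mathsf T}\mathbf u_i)$ with $\mathbf A_i\succ\mathbf 0$.

**Assumption 1.** The sets $\mathcal V$ and $\mathcal Y_i$ are convex and compact, $H$ is convex and continuous, and $\mathbf 0$ is an interior point of $\mathbf s(\mathcal V\times\mathcal Y)$. □

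As in [2], $H$ need not be strictly convex, so linear SDP costs are included. Define

$$L(\mathbf V,\mathbf u,\boldsymbol\lambda)=H(\mathbf V)+J(\mathbf u)+\boldsymbol\lambda^{\mathsf T}\mathbf s(\mathbf V,\mathbf u),\qquad q(\boldsymbol\lambda)=\min_{\mathcal V\times\mathcal Y}L(\cdot,\cdot,\boldsymbol\lambda),$$

and let $G$ be the maximum of $\|\mathbf s\|$ on $\mathcal V\times\mathcal Y$. The duality gap is zero, and the optimal reference $\mathbf u^{\rm opt}$ is unique. The interior condition gives $q(\boldsymbol\lambda)\le\max(H+J)-\varrho\|\boldsymbol\lambda\|$ for some $\varrho>0$. Hence $q$ attains its maximum, and the convex, $G$-Lipschitz function $\Delta:=\max q-q$ satisfies

$$\|\boldsymbol\lambda\|\le c_0\,(1+\Delta(\boldsymbol\lambda)) \tag{2}$$

for some constant $c_0$.

Let $0=t_0<t_1<\cdots$ be sampling times tending to infinity, and write $\mathbf y_k=\mathbf y(t_k)$. The controller is

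$$\begin{aligned}
\boldsymbol\lambda_k&=\boldsymbol\lambda_{k-1}+\mathbf S_k\,\mathbf s(\mathbf V_{k-1},\mathbf y_{k-1}), && k\ge1,\\
(\mathbf V_k,\mathbf u_k)&\in\arg\min_{\mathcal V\times\mathcal Y}L(\cdot,\cdot,\boldsymbol\lambda_k), && k\ge 0,
\end{aligned}\tag{3}$$

with $\mathbf u(t)=\mathbf u_k$ on $(t_{k-1},t_k]$. The scheme of [1] has $\mathbf S_k=\alpha_k\mathbf I$. *Local stepsizes* correspond to $\mathbf S_k=\mathrm{bdiag}(\{\alpha_{i,k}\mathbf I\})$. The loop is said to *regulate* if $\Delta(\boldsymbol\lambda_k)\to0$ and $\mathbf y(t)\to\mathbf u^{\rm opt}$.

In [1], a tracking bound is postulated along the closed-loop trajectory. It is replaced here by a property of the systems.

**Assumption 2.** For the given initial state there are $c_1<\infty$ and $\rho\in(0,1)$ such that, for every reference sequence in $\mathcal Y$, system (1) has a unique solution, $\mathbf y(t)\in\mathcal Y$, and

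$$\sup_{t_{k-1}<t\le t_k}\|\mathbf y(t)-\mathbf u_k\|\le c_1\Big(\rho^k+\sum_{j=1}^k\rho^{k-j}\|\mathbf u_j-\mathbf u_{j-1}\|\Big).\qquad\square$$

The inclusion $\mathbf y(t)\in\mathcal Y$ is part of the model in [1]. The inequality follows from the triangle inequality if the sampling intervals are bounded below, the output map is Lipschitz, and for constant $\mathbf u$ one has $\|\mathbf x(t)-\bar{\mathbf x}(\mathbf u)\|\le e^{-\nu t}\|\mathbf x(0)-\bar{\mathbf x}(\mathbf u)\|$ in some fixed norm. Here $\nu>0$, and $\bar{\mathbf x}(\mathbf u)$ is a Lipschitz family of equilibria with output $\mathbf u$.

The following is assumed throughout:

**(s1)** $\gamma_k\downarrow0$, $\ \eta_k\downarrow0$, $\ \gamma_k\le\eta_k\le1$, and $\sum_k\gamma_k=\infty$.

**(s2)** $\mathbf S_k$ is symmetric, and $\gamma_k\mathbf I\preceq\mathbf S_k\preceq\eta_k\mathbf I$.

The bound $\eta_k\le1$ only fixes constants. The gains are *nonincreasing* if $\mathbf S_{k+1}\preceq\mathbf S_k$ for all $k$, which each node can enforce by itself. Let $\ell_m$ be the least $\ell$ with $\sum_{j=1}^{\ell}\gamma_{m+j}\ge1$. For $\ell=\ell_m$ this sum is at most $2$. Three further conditions will be compared:

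**(s3)** $\sum_k\eta_k^2<\infty$.

**(s4)** $\sum_k\eta_k/k<\infty$.

**(s5)** $\Theta_m:=\sum_{j=1}^{\ell_m}\eta_{m+j}/j\to0$ as $m\to\infty$.

Condition (s3) is the one used in [1], following [4]. It implies (s4) by the Cauchy–Schwarz inequality. By dominated convergence, (s4) implies $\bar\Theta_m:=\sum_{j\ge1}\eta_{m+j}/j\to0$, and hence (s5).

## III. Feedback Control with Local Stepsizes

### A. Subgradient Methods with Decreasing Matrix Gains

Let $\phi:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz. A *run* is a finite or infinite sequence

$$\mathbf z_j=\mathbf z_{j-1}-\mathbf S_j\mathbf g_j+\mathbf e_j,\qquad j=1,2,\dots, \tag{4}$$

in which the gains are nonincreasing and satisfy (s2), $\|\mathbf g_j\|\le G$, and $\mathbf g_j$ is an $\epsilon_j$-subgradient of $\phi$ at $\mathbf z_{j-1}$, with $\epsilon_1\ge\epsilon_2\ge\dots\ge0$. For a run of length $\ell$, put $T=\sum_{j\le\ell}\gamma_j$. Any segment of a run is again a run, with shifted envelopes.

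Lemma 1 treats gains that barely change. Lemma 2 removes that restriction, and Lemma 3 passes to the limit.

The use of last visits to levels, and of midpoints between them, is taken from [12]. There the metric is fixed. When it moves, errors arise in proportion to the size of the entire remaining trajectory. The selection of points leading to (8) below is what controls them.

**Lemma 1.** *Suppose that a run of length $\ell$ has $\det\mathbf S_1\le(1+\kappa)\det\mathbf S_\ell$, where $\kappa=1/(72n)$. Put $\delta=\epsilon_1+G^2\|\mathbf S_1\|+2G\sum_{j\le \ell}\|\mathbf e_j\|$. Then, for every $\boldsymbol\zeta$,*

$$\phi(\mathbf z_\ell)\le\phi(\boldsymbol\zeta)+\|\mathbf z_0-\boldsymbol\zeta\|^2/T+36n\delta .$$

*Proof.* Replace $\mathbf z_j$ by $\mathbf z_j-\sum_{i\le j}\mathbf e_i$. This removes the perturbations, keeps $\mathbf z_0$, and changes $\phi(\mathbf z_\ell)$ by at most $\delta$. Each $\mathbf g_j$ is now an $(\epsilon_1+2G\sum_i\|\mathbf e_i\|)$-subgradient. With $\|\mathbf v\|_j^2:=\mathbf v^{\mathsf T}\mathbf S_j^{-1}\mathbf v$, it follows that for all $\boldsymbol\zeta$,

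$$\phi(\mathbf z_j)\le\phi(\mathbf z_{j-1})+\delta, \tag{5}$$

$$\|\mathbf z_j-\boldsymbol\zeta\|_j^2\le\|\mathbf z_{j-1}-\boldsymbol\zeta\|_j^2-2\big(\phi(\mathbf z_{j-1})-\phi(\boldsymbol\zeta)-\delta\big). \tag{6}$$

Set $\mathbf S_0=\mathbf S_1$ and $\pi_j=\det\mathbf S_1/\det\mathbf S_j\in[1,1+\kappa]$. The eigenvalues of $\mathbf S_{j-1}\mathbf S_j^{-1}$ are at least one, so none exceeds their product $\pi_j/\pi_{j-1}$. Thus $\|\cdot\|_j^2/\pi_j\le\|\cdot\|_{j-1}^2/\pi_{j-1}$, and

$$\frac{\|\mathbf z_j-\boldsymbol\zeta\|_j^2}{\pi_j}\le\frac{\|\mathbf z_{j-1}-\boldsymbol\zeta\|_{j-1}^2}{\pi_{j-1}}-\frac2{\pi_j}\big(\phi(\mathbf z_{j-1})-\phi(\boldsymbol\zeta)-\delta\big). \tag{7}$$

Sum (7), and use $\pi_j\le2$ and $\ell\,\mathbf S_1\succeq T\mathbf I$. Some index $j^*$ then satisfies $\phi(\mathbf z_{j^*})\le\phi(\boldsymbol\zeta)+\delta+\|\mathbf z_0-\boldsymbol\zeta\|^2/T$.

Call $(\phi(\mathbf z)-\phi(\mathbf z_{j^*}))/\delta$ the *height* of $\mathbf z$, and let $\psi_j$ be the height of $\mathbf z_j$. It suffices to prove $\psi_\ell\le32n+2$. Suppose otherwise. Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product defined by $\mathbf S_1^{-1}$, and put $\mathbf v_j=\mathbf z_j-\mathbf z_\ell$.

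*Selection of points.* For $i=0,\dots,4n$, let $p_i$ be the last index of height at most $8i$. By (5), $\psi_j>8i-1$ for all $j\ge p_i$. Among the indices $j\ge p_i$ with $\psi_j\le8i+2$, let $k_i$ maximize $|\mathbf v_j|$. The vector $\mathbf w_i:=\mathbf v_{k_i}$ is nonzero because $\psi_\ell>8i+2$. Moreover,

$$|\mathbf v_j|\le4|\mathbf w_i|\qquad\text{for all } j\ge p_i. \tag{8}$$

Only the case $\psi_j>8i+2$ needs proof. Let $j'\in[p_i,j)$ be the last earlier index of height at most $8i+2$. All heights on $[j',j]$ exceed $8i+1$. So (7), with $\boldsymbol\zeta=\mathbf z_{p_i}$, gives

$$|\mathbf z_j-\mathbf z_{p_i}|\le\sqrt{1+\kappa}\,|\mathbf z_{j'}-\mathbf z_{p_i}|\le2\sqrt{1+\kappa}\,|\mathbf w_i| .$$

Adding $|\mathbf v_{p_i}|\le|\mathbf w_i|$ proves (8).

*Angles.* Let $i<i'$ and $k=k_{i'}$. The midpoint $\boldsymbol\zeta$ of $\mathbf z_{k_i}$ and $\mathbf z_k$ has height at most $8i'-2$, whereas $\psi_j>8i'-1$ for $j\ge k$. Define

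$$Q_j(\mathbf v)=\mathbf v^{\mathsf T}\mathbf S_j^{-1}(\mathbf v-\mathbf w_i-\mathbf w_{i'}).$$

Then (6) gives $Q_j(\mathbf v_j)\le Q_j(\mathbf v_{j-1})$ for $k<j\le\ell$. Since $Q_\ell(\mathbf v_\ell)=0$ and $Q_1(\mathbf v_k)=-\langle\mathbf w_i,\mathbf w_{i'}\rangle$, summation yields

$$\langle\mathbf w_i,\mathbf w_{i'}\rangle\le\sum_{j=1}^{\ell-1}(Q_{j+1}-Q_j)(\mathbf v_{\max\{j,k\}}).$$

By (8), every argument $\mathbf v$ on the right has $|\mathbf v|\le4|\mathbf w_{i'}|$ and $|\mathbf v-\mathbf w_i-\mathbf w_{i'}|\le9|\mathbf w_i|$. The matrices $\mathbf S_1^{1/2}(\mathbf S_{j+1}^{-1}-\mathbf S_j^{-1})\mathbf S_1^{1/2}$ are positive semidefinite, so their norms sum to at most $\mathrm{Tr}(\mathbf S_1\mathbf S_\ell^{-1})-n\le\pi_\ell-1\le\kappa$. The cosine $c_{ii'}$ of the angle between $\mathbf w_i$ and $\mathbf w_{i'}$ is therefore at most $36\kappa=1/(2n)$.

*Counting.* The Gram matrix $[c_{ii'}]$ has order $M=4n+1$, unit diagonal, and rank at most $n$. Hence $\sum c_{ii'}\ge0$ and $\sum c_{ii'}^2\ge M^2/n$. In the following sum the off-diagonal terms are nonpositive, so

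$$2M\ge\sum_{i,i'}(c_{ii'}+1)\Big(c_{ii'}-\frac1{2n}\Big)\ge\frac{M^2}{2n}.$$

This gives $M\le4n$, a contradiction. □

**Lemma 2.** *Let $\min\phi=\phi(\mathbf z^\star)=0$. For a run of length $\ell$, let $R>0$ satisfy $R\ge\max_{j<\ell}\|\mathbf z_j-\mathbf z^\star\|$. Then, with $K=6000n^3$,*

$$\phi(\mathbf z_\ell)\le\frac{4R^2\phi(\mathbf z_0)}{4R^2+T\phi(\mathbf z_0)}+KE,\qquad E:=\sum_{j=1}^{\ell}\Big(\frac{\epsilon_j+G^2\eta_j}{j}+G\|\mathbf e_j\|\Big). \tag{9}$$

*In particular, $\phi(\mathbf z_\ell)\le\min\{\phi(\mathbf z_0),\,4R^2/T\}+KE$.*

*Proof.* Rewrite (4) with gains $\mathbf S_j'=\mathbf S_j+\eta_1j^{-2}\mathbf I$ and perturbations $\mathbf e_j+\eta_1j^{-2}\mathbf g_j$. Split the steps into blocks starting at $1=j_0<j_1<\cdots$, where $j_{r+1}$ is the first index with $\det\mathbf S'_{j_r}>(1+\kappa)\det\mathbf S'_{j_{r+1}}$.

Since $\mathbf S_1'\preceq2\eta_1\mathbf I$ and $\mathbf S_j'\succeq\eta_1j^{-2}\mathbf I$, one has $(1+\kappa)^r\le(2j_r^2)^n$. The number of blocks begun by step $j$ is thus at most

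$$1+73n^2\ln(2j^2)\le146n^2\sum_{i\le j}1/i .$$

Lemma 1 applies to each block $r$, with parameters $\delta_r$ and $T_r$. As $\epsilon_j+G^2\eta_j$ is nonincreasing, summation by parts gives

$$\sum_r\delta_r\le146n^2E+3G^2\eta_1\sum_jj^{-2}\le151n^2E. \tag{10}$$

Let $\phi_r$ be the value of $\phi$ at the end of block $r$, and let $\phi_{-1}=\phi(\mathbf z_0)$. Choosing $\boldsymbol\zeta=(1-\theta_r)\mathbf z_{j_r-1}+\theta_r\mathbf z^\star$ with $\theta_r\in[0,1]$ gives

$$\phi_r\le(1-\theta_r)\phi_{r-1}+\theta_r^2R^2/T_r+36n\delta_r .$$

If $\phi(\mathbf z_0)=0$, take $\theta_r=0$ and use (10). Otherwise put $\Gamma_{-1}=4R^2/\phi(\mathbf z_0)$, $\Gamma_r=\Gamma_{r-1}+T_r$, and $\theta_r=1-\Gamma_{r-1}^2/\Gamma_r^2\le2T_r/\Gamma_r$. Then

$$\Gamma_r^2\phi_r\le\Gamma_{r-1}^2\phi_{r-1}+4R^2T_r+36n\Gamma_r^2\delta_r .$$

Summing, dividing by $(\Gamma_{-1}+T)^2$, and using (10) proves (9). □

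No condition number of the gains enters (9).

**Lemma 3.** *Let $\min\phi=0$ and $\|\mathbf z\|\le c_0(1+\phi(\mathbf z))$ for all $\mathbf z$. For an infinite run, let $E_m$ be the quantity $E$ for the $\ell_m$ steps that follow $\mathbf z_m$. If $E_m\to0$, then $\phi(\mathbf z_k)\to0$.*

*Proof.* Write $\varphi=\phi(\mathbf z_m)$. Lemma 2 gives $\phi(\mathbf z_{m+j})\le\varphi+KE_m$ for $j\le\ell_m$. One may therefore take $R=c(1+\varphi)$, with $c$ independent of $m$. Since $T\ge1$, (9) gives

$$\phi(\mathbf z_{m+\ell_m})\le\varphi-c'\Big(\frac{\varphi}{1+\varphi}\Big)^2+KE_m$$

for a constant $c'>0$. Iterate $m\mapsto m+\ell_m$ and fix $a>0$. Eventually the value drops by a fixed amount whenever it exceeds $a$, and it never rises by more than $KE_m\to0$. Its upper limit is thus at most $a$. The first inequality of the proof covers the intermediate indices. □

### B. Dynamical Systems in the Loop

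Put $\tilde\eta_0=1/(1-\rho)$ and $\tilde\eta_k=\eta_k+\rho\tilde\eta_{k-1}$, so that $\tilde\eta_k\downarrow0$. By strong convexity of $J$, the reference $\mathbf u_k$ is a Lipschitz function of $\boldsymbol\lambda_k$. Also $\|\boldsymbol\lambda_k-\boldsymbol\lambda_{k-1}\|\le G\eta_k$. Assumption 2 therefore gives

$$\sup_{t_{k-1}<t\le t_k}\|\mathbf y(t)-\mathbf u_k\|=O(\tilde\eta_k). \tag{11}$$

For an optimal pair, $L(\mathbf V^{\rm opt},\mathbf u^{\rm opt},\boldsymbol\lambda_k)=\max q$. Strong convexity then also gives

$$\|\mathbf u_k-\mathbf u^{\rm opt}\|^2=O(\Delta(\boldsymbol\lambda_k)). \tag{12}$$

Neither bound needs monotone gains. Together they show that the loop regulates as soon as $\Delta(\boldsymbol\lambda_k)\to0$.

**Theorem 1.** *Let Assumptions 1–2 and (s5) hold, and let the gains be nonincreasing. The loop regulates, from any $\boldsymbol\lambda_0$, in each of the following cases:*

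*i) the sequence $\{\boldsymbol\lambda_k\}$ is bounded;*

*ii) condition (s4) holds, as it does under (s3);*

*iii) the systems are linear and time invariant with Hurwitz state matrices, and the sampling is periodic.*

*If, moreover, the minimizing $\mathbf V$ in (3) is unique at every optimal multiplier, then $\mathbf V_k\to\mathbf V^{\rm opt}$. This holds in particular when $H$ is strictly convex.*

*Proof.* As observed in [1], the measured residual yields an $\epsilon$-subgradient. Indeed, $\mathbf y_k\in\mathcal Y$ implies

$$q(\boldsymbol\lambda)\le L(\mathbf V_k,\mathbf y_k,\boldsymbol\lambda_k)+\mathbf s(\mathbf V_k,\mathbf y_k)^{\mathsf T}(\boldsymbol\lambda-\boldsymbol\lambda_k)\qquad\text{for all }\boldsymbol\lambda .$$

So $-\mathbf s(\mathbf V_k,\mathbf y_k)$ is an $\epsilon$-subgradient of $\Delta$ at $\boldsymbol\lambda_k$, where by (2) and (11),

$$\epsilon=J(\mathbf y_k)-J(\mathbf u_k)+\boldsymbol\lambda_k^{\mathsf T}\mathbf C(\mathbf y_k-\mathbf u_k)\le c_2(1+\Delta(\boldsymbol\lambda_k))\,\tilde\eta_k. \tag{13}$$

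Next, let $X=\sum_{j\le\ell}\tilde\eta_{m+j-1}/j$. The recursion for $\tilde\eta_k$ gives $X\le\tilde\eta_m+\sum_{j\le\ell}\eta_{m+j}/j+\rho X$. Hence

$$\sum_{j=1}^{\ell}\frac{\tilde\eta_{m+j-1}}j\le\frac1{1-\rho}\Big(\tilde\eta_m+\sum_{j=1}^{\ell}\frac{\eta_{m+j}}j\Big). \tag{14}$$

*i)* By (13), $\{\boldsymbol\lambda_k\}$ is a run for $\phi=\Delta$ with $\mathbf e_k=\mathbf 0$ and $\epsilon_k$ a constant multiple of $\tilde\eta_{k-1}$. By (14) and (s5), $E_m\to0$. Lemma 3 applies.

*ii)* Let $W=1+\Delta(\boldsymbol\lambda_m)$, and suppose that $1+\Delta(\boldsymbol\lambda_k)\le2W$ for $m\le k<m+\ell$. Lemma 2, with $\epsilon_j=2c_2W\tilde\eta_{m+j-1}$, and (14) give

$$1+\Delta(\boldsymbol\lambda_{m+\ell})\le W+c_3W(\tilde\eta_m+\bar\Theta_m),$$

where $c_3$ does not depend on $m$ or $\ell$. Fix $m$ with $c_3(\tilde\eta_m+\bar\Theta_m)\le1$. By induction, the bound $2W$ holds for all $k\ge m$. In view of (2), case i) applies.

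*iii)* Let $\boldsymbol\Phi$ be the transition matrix over one period, $\mathbf x_k=\mathbf x(t_k)$, and $\bar{\mathbf x}_k$ the equilibrium for the input $\mathbf u_k$. The output at that equilibrium is $\mathbf u_k$. From $\mathbf x_k-\bar{\mathbf x}_k=\boldsymbol\Phi(\mathbf x_{k-1}-\bar{\mathbf x}_k)$ one gets

$$\mathbf x_k-\bar{\mathbf x}_k=(\mathbf I-\boldsymbol\Phi)^{-1}\boldsymbol\Phi(\mathbf x_{k-1}-\mathbf x_k).$$

The states are bounded. So $\mathbf C(\mathbf y_k-\mathbf u_k)=\boldsymbol\nu_{k-1}-\boldsymbol\nu_k$ for a bounded sequence $\{\boldsymbol\nu_k\}$. For $k\ge1$, define

$$\mathbf z_k=\boldsymbol\lambda_k+\mathbf S_{k+1}\boldsymbol\nu_{k-1}-\sum_{j>k}(\mathbf S_j-\mathbf S_{j+1})\boldsymbol\nu_{j-1}.$$

Monotonicity gives $\sum_{j>k}\|\mathbf S_j-\mathbf S_{j+1}\|\le\mathrm{Tr}\,\mathbf S_{k+1}$, so $\|\mathbf z_k-\boldsymbol\lambda_k\|\le c_4\eta_{k+1}$. By construction,

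$$\mathbf z_k=\mathbf z_{k-1}+\mathbf S_k\,\mathbf s(\mathbf V_{k-1},\mathbf u_{k-1}),\qquad k\ge2 .$$

The vector $-\mathbf s(\mathbf V_{k-1},\mathbf u_{k-1})$ is a subgradient of $\Delta$ at $\boldsymbol\lambda_{k-1}$, and thus a $2Gc_4\eta_k$-subgradient at $\mathbf z_{k-1}$. Lemma 3 and (s5) give $\Delta(\mathbf z_k)\to0$, whence $\Delta(\boldsymbol\lambda_k)\to0$.

Finally, the sequence $(\mathbf V_k,\boldsymbol\lambda_k)$ is bounded. At any cluster point $(\mathbf V,\boldsymbol\lambda)$, the multiplier is optimal, and both $\mathbf V$ and $\mathbf V^{\rm opt}$ minimize $H+\boldsymbol\lambda^{\mathsf T}\mathbf h$ over $\mathcal V$. Uniqueness gives $\mathbf V=\mathbf V^{\rm opt}$. □

*Remark.* The proof concerns one trajectory at a time. The gains may therefore be adapted to local measurements.

### C. Necessity of the Harmonic Condition

**Theorem 2.** *Suppose that (s5) fails. There is an instance of (P1) with three scalar nodes, which satisfies Assumption 1 and has a unique optimal multiplier, with the following property. For any systems satisfying Assumption 2 and almost every $\boldsymbol\lambda_0$, there are nonincreasing local stepsizes $\alpha_{i,k}\in[\gamma_k,\eta_k]$ such that every minimization in (3) has a unique solution, and $\mathbf y(t)\not\to\mathbf u^{\rm opt}$.*

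The mechanism is as follows. The first multiplier chatters with amplitude of order $\eta_k$. It switches between a narrow and a wide mode, with hysteresis, and so drives a slow oscillation of the other two. Nodes 2 and 3 halve their stepsizes from time to time, with node 3 slightly late. Each delay moves their multipliers by an amount of order $\eta_k$, *however small their own stepsizes are*. One halving fits in each dyadic time interval, which produces the sum $\Theta_m$.

*Proof.* Choose $c>0$ such that $\Theta_m\ge3c$ for infinitely many $m$. Put $B=\max\{500,32/c\}$ and $\mu=1/(1000B)$.

*1) The instance.* Let $\mathcal V$ consist of the $6\times6$ positive semidefinite matrices of unit trace, and let

$$\mathbf P=\mathrm{diag}(1,-1,2,-2,3,-3),\qquad\boldsymbol\Sigma=\mathrm{diag}(1,1,0,0,-2,-2).$$

Take $H=0$, $J=\frac12\|\mathbf u\|^2$, $\mathcal Y_1=\mathcal Y_2=\{0\}$, $\mathcal Y_3=[-\mu,\mu]$, and

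$$\mathbf s(\mathbf V,\mathbf u)=\big[-\mathrm{Tr}(\mathbf P\mathbf V),\ -\mathrm{Tr}(\boldsymbol\Sigma\mathbf V),\ \mathrm{Tr}(\boldsymbol\Sigma\mathbf V)\big]^{\mathsf T}-\mathbf u .$$

Write $\xi=\lambda_1$, $w=\lambda_2-\lambda_3$, and $v=\lambda_2+\lambda_3$. Then

$$-q(\boldsymbol\lambda)=\max\{|\xi|+w,\ 2|\xi|,\ 3|\xi|-2w\}+\max_{|u|\le\mu}(\lambda_3u-u^2/2).$$

The origin is interior to the hexagon with vertices $(\pm1,1)$, $(\pm2,0)$, $(\pm3,-2)$. Hence Assumption 1 holds, the only optimal multiplier is $\mathbf 0$, and $\mathbf u^{\rm opt}=\mathbf 0$. The reference $u_3$ is the projection of $\lambda_3$ onto $[-\mu,\mu]$.

Say that a *tie* occurs if $\xi=0$, $w=|\xi|$, or $w=|\xi|/2$. Ties are excluded in part 6. In their absence the minimizing $\mathbf V$ is unique, and $(p,\sigma):=(\mathrm{Tr}(\mathbf P\mathbf V),\mathrm{Tr}(\boldsymbol\Sigma\mathbf V))$ is given by

$$(p,\sigma)=\begin{cases}(\operatorname{sgn}\xi,\ 1),& w>|\xi|,\\ (2\operatorname{sgn}\xi,\ 0),&|\xi|/2<w<|\xi|,\\ (3\operatorname{sgn}\xi,\ -2),& w<|\xi|/2.\end{cases} \tag{15}$$

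With $|y_3|\le\mu$, one step of (3) reads

$$\xi^+=\xi-\alpha_1p,\qquad w^+=w-(\alpha_2+\alpha_3)\sigma+\alpha_3y_3,\qquad v^+=v+(\alpha_3-\alpha_2)\sigma-\alpha_3y_3. \tag{16}$$

*2) The stepsizes.* These are defined along the trajectory. The resulting sequences produce the same trajectory if programmed in advance.

Let $\bar a_k$ be the integer power of $3$ in $(\eta_k/3,\eta_k]$. An *epoch* is a maximal interval on which $\bar a_k$ is constant. In each epoch, node 1 uses $\max\{\gamma_k,\bar a_k\}$ until the first step $k$, if any, with $\gamma_k\le\bar a_k/3$ and $|\xi_{k-1}|\ge\bar a_k/2$. It then *locks*: from that step to the end of the epoch, it uses the largest $a\le\bar a_k$ with $\xi_{k-1}/a\in\mathbb Z+\frac12$.

The candidates for $a$ are $2|\xi_{k-1}|,\ 2|\xi_{k-1}|/3,\ 2|\xi_{k-1}|/5,\dots$, so $a\ge\bar a_k/3$. Consequently $\alpha_{1,k}$ is nonincreasing, lies in $[\gamma_k,\eta_k]$, and is at least $\eta_k/9$. While node 1 is locked, $\xi/a$ stays in $\mathbb Z+\frac12$.

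For an index $m$ with $\Theta_m\ge3c$, the *window* at $m$ is the union of the *stages*

$$I_r=\{m+2^r,\dots,m+2^{r+1}-1\},\qquad r\ge0,\quad 2^r\le\ell_m .$$

Stage $r$ has *weight* $\omega_r=\bar a_{m+2^r}$ and nominal stepsize $\beta_r=B\omega_r2^{-r}$, so $\beta_{r+1}\le\beta_r/2$. Monotonicity of the envelopes gives

$$\Omega:=\sum_r\omega_r\ge\Theta_m/3\ge c,\qquad\sum_r2^r\gamma_{m+2^r}\le4. \tag{17}$$

Fix infinitely many disjoint windows, so far apart that the first $\beta_r$ of each is at most half the last $\beta_r$ of its predecessor.

Before the first window, nodes 2 and 3 use $\eta_k$. In stage $r$ both have the nominal value $\beta_r$, except that in the good stages of part 4 each of them halves it once. Between windows, both have half the last $\beta_r$ as nominal value. The actual stepsize is the projection of the nominal value onto $[\gamma_k,\eta_k]$. Since the nominal values and both envelopes are nonincreasing, so are $\alpha_{2,k}$ and $\alpha_{3,k}$.

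*3) Confinement.* The quantity $R_k=\max\{2|\xi_k|,|w_k|\}$ satisfies

$$R_k\le\max\{R_{k-1}-\alpha_{2,k}/5,\ 12\eta_k\}. \tag{18}$$

For $\xi$, this follows from $|\xi_k|\le\max\{|\xi_{k-1}|-\eta_k/9,\ 3\eta_k\}$. The variable $w$ moves by at most $5\eta_k$. If $|w_{k-1}|\le R_{k-1}/2$, then $|w_k|\le R_{k-1}/2+5\eta_k\le\max\{R_{k-1}-\eta_k,12\eta_k\}$. Otherwise $|w_{k-1}|>|\xi_{k-1}|$, so $\sigma$ has the sign of $w_{k-1}$, and $|w_k|\le\max\{|w_{k-1}|-\alpha_{2,k},\ 5\eta_k\}$. This proves (18).

Call step $k$ *far* if $R_k>12\eta_k$. By (18), the sequence $\max\{R_k,12\eta_k\}$ is nonincreasing, and it drops by at least $\alpha_{2,k}/5$ at each far step. Therefore

$$\sum_{k\text{ far}}\alpha_{2,k}<\infty. \tag{19}$$

As $\sum_k\alpha_{2,k}=\infty$, infinitely many steps are not far. Hence $R_k\to0$.

*4) A delayed halving.* Call stage $r$ *good* if:

- (a) it lies in one epoch;
- (b) $2^r\ge300B$;
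- (c) $\gamma_{m+2^r}\le\beta_r/2$; and
- (d) some step in its second quarter is not far.

Under (a)–(c), both $\beta_r$ and $\beta_r/2$ lie in $[\gamma_k,\eta_k]$ throughout the stage, and $\gamma_k\le\omega_r/3$. An unlocked step from $|\xi|<\omega_r/2$ leads to $|\xi|>\omega_r/2$. So node 1 is locked from the second step of the stage on, at some $a\in[\omega_r/3,\omega_r]$.

In a good stage, start just after the first step provided by (d), and measure $\xi$ and $w$ in units of $a$. From then on, $\xi\in\mathbb Z+\frac12$, $|\xi|\le54$, and $|w|\le108$. Put $\beta=\beta_r/a\le1/100$. At least $2^{r-1}\ge250/\beta$ steps of the stage remain.

While both nodes use $\beta_r$, a step with $\sigma=1$ lowers $w$ by an amount in $[\beta,3\beta]$. A step with $\sigma=-2$ raises it by an amount in $[3\beta,5\beta]$. A step with $\sigma=0$ changes it by at most $\beta$. By (15), the motion is as follows.

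- While $|\xi|\ge5/2$, each step reduces $|\xi|$ by at least one. So $|\xi|\in\{1/2,3/2\}$ within $1/\beta$ steps.
- Let $|\xi|=1/2$. If $w>1/2$, then $|\xi|$ is unchanged and $w$ falls. If $w<1/4$, then $|\xi|$ goes to $5/2$ and back, while $w$ rises by an amount in $[6\beta,10\beta]$. In either case the motion reaches $|\xi|=1/2$ with $1/4<w<1/2$, and the next step gives $|\xi|=3/2$. This takes at most $110/\beta$ steps.
- Let $|\xi|=3/2$. While $w<3/4$, $|\xi|$ is unchanged and $w$ rises. Once $w>3/4$, the next step gives $|\xi|=1/2$ and $w>2/3$. This takes at most $110/\beta$ steps.

A state with $|\xi|=1/2$ and $w>2/3$ is thus reached within $221/\beta$ steps. Node 2 halves its stepsize at that moment, and node 3 does so $\lceil1/(12\beta)\rceil$ steps later, still inside the stage.

During the delay, $w$ falls by at most $2\beta$ per step. So each of these steps starts with $|\xi|=1/2$ and $w>1/2$, and has $\sigma=1$. In the original units,

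$$\sum_{k\in I_r}(\alpha_{3,k}-\alpha_{2,k})\,\sigma_{k-1}\ge\frac a{24}\ge\frac{\omega_r}{72}. \tag{20}$$

Outside these delays, $\alpha_{2,k}=\alpha_{3,k}$.

*5) The net drift.* In the window at $m$, the total weight of the stages that are not good is bounded as follows.

- Stages violating (a) have weights that are distinct powers of $3$. Their total is at most $3\eta_m/2$.
- Stages violating (b) have total weight at most $(1+\log_2(300B))\,\eta_m$.
- Stages violating (c) have $\omega_r<2^{r+1}\gamma_{m+2^r}/B$. By (17), their total is at most $8/B\le c/4$.
- A stage violating only (d) contributes at least $B\omega_r/4$ to the series (19). The total weight of such stages tends to zero as $m\to\infty$.

In all late windows, the good stages therefore have total weight at least $\Omega/2$. By (17), the sum of $\alpha_{3,k}$ over a window is at most $4+B\Omega\le2B\Omega$. So (16) and (20) show that across each late window, $v$ increases by at least

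$$\Omega/144-2\mu B\Omega\ge c/250 .$$

If $\mathbf y(t)\to\mathbf 0$, then (11) would give $u_{3,k}\to0$, and hence $\lambda_{3,k}\to0$. Since $w_k\to0$, this would force $v_k\to0$, a contradiction.

*6) Ties.* Fix $\lambda_{3,0}$, and run the construction until a first tie. Its *history* consists of the pairs $(p,\sigma)$ used, the stepsizes of nodes 2 and 3, the locking times, and the values of $\xi/a$ at those times. There are countably many finite histories.

Given the history, $\lambda_{3,k}$ is determined, and $w_k$ equals $\lambda_{2,0}$ plus a constant. Also, $\xi_k$ is a nonconstant affine function of $\lambda_{1,0}$. Indeed, an unlocked step adds a constant to $\xi$, and a locked step multiplies it by a ratio of two elements of $\mathbb Z+\frac12$. A tie thus confines $(\lambda_{1,0},\lambda_{2,0})$ to a countable union of lines, which has measure zero. □

Below, regulation is called *guaranteed* if it holds for every problem and all systems satisfying Assumptions 1–2, from every $\boldsymbol\lambda_0$.

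**Corollary 1.**

*i) For periodically sampled stable linear systems, regulation is guaranteed for all nonincreasing local stepsizes in $[\gamma_k,\eta_k]$ if and only if (s5) holds.*

*ii) If $\gamma_k$ is of exact order $k^{-p}$, with $0<p\le1$, then (s5) is equivalent to $\eta_k\log k\to0$.*

*iii) Let only $\{\eta_k\}$ be prescribed, and let the systems be possibly nonlinear. Regulation is guaranteed for all nonincreasing local stepsizes with $\alpha_{i,k}\le\eta_k$ and $\sum_k\min_i\alpha_{i,k}=\infty$ if and only if $\sum_k\eta_k/k<\infty$.*

*Proof.* i) Combine Theorem 1 with Theorem 2, the latter applied to first-order lags started in $\mathcal Y$.

ii) Here $\ell_m$ is of exact order $m^p$, and $\eta_{m+\ell_m}\ln\ell_m\le\Theta_m\le\eta_m(1+\ln\ell_m)$. The claim follows because $\eta_k$ is monotone and $m+\ell_m=O(m)$.

iii) For sufficiency, use Theorem 1 ii) with $\gamma_k=\min_i\alpha_{i,k}$. If the series diverges, then $\gamma_k=\eta_k/k$ satisfies (s1) and gives $\Theta_m\ge\sum_{j\le\ell_m}\gamma_{m+j}\ge1$. Theorem 2 applies. □

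For example, all nonincreasing local stepsizes between $1/k$ and $k^{-0.01}$ are safe. Some between $1/\sqrt{k+2}$ and $1/\ln(k+2)$ are not, although each of them vanishes and is nonsummable.

### D. Stepsizes That May Increase

Increasing gains are known to bias adaptive stochastic methods [10]. In (3) there is no noise, but chattering plays the same role.

**Theorem 3.** *Regulation is guaranteed for all local stepsizes in $[\gamma_k,\eta_k]$, monotone or not, if and only if*

$$\sum_{j=1}^{\ell_m}(\eta_{m+j}-\gamma_{m+j})\to0\qquad\text{as } m\to\infty. \tag{21}$$

*Proof.* Assume (21). View $\{\boldsymbol\lambda_k\}$ as a run with gains $\eta_k\mathbf I$ and exact subgradients $-\mathbf s(\mathbf V_{k-1},\mathbf u_{k-1})$. By (11), its perturbations satisfy

$$\|\mathbf e_k\|\le G(\eta_k-\gamma_k)+O(\eta_k\tilde\eta_{k-1}).$$

For large $m$ one has $\sum_{j\le\ell_m}\eta_{m+j}\le3$. Hence $\sum_{j\le\ell_m}\|\mathbf e_{m+j}\|\to0$. Also $\Theta_m\le\sum_{j\ge1}\min\{\eta_m,3/j\}/j\to0$. Lemma 3 gives regulation.

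Conversely, let the sum in (21) be at least $c\in(0,1]$ for infinitely many $m$. In the instance of Theorem 2, delete node 1, use $2\times2$ matrices with $\boldsymbol\Sigma=\mathrm{diag}(1,-1)$, and set $\mu=c/8$. The equations for $w$ and $v$ in (16) then hold with $\sigma=\operatorname{sgn}w$. Choose $(\alpha_{2,k},\alpha_{3,k})=(\gamma_k,\eta_k)$ when $\sigma=1$, and $(\eta_k,\gamma_k)$ when $\sigma=-1$. As before, $w_k\ne0$ for all $k$, for almost every $\boldsymbol\lambda_0$.

Now $|w_k|\le\max\{|w_{k-1}|-\gamma_k,\ 3\eta_k\}$, so $w_k\to0$. On the other hand,

$$v_k-v_{k-1}\ge(1-\mu)(\eta_k-\gamma_k)-\mu\gamma_k .$$

Thus $v_{m+\ell_m}-v_m\ge c/2$ for infinitely many $m$. As in part 5 of the preceding proof, $\mathbf y(t)\not\to\mathbf u^{\rm opt}$. □

*Remark.* The envelopes $\gamma_k=0.99/k$ and $\eta_k=1/k$ meet the stepsize conditions of [1] but violate (21). Local stepsizes that agree within one percent can therefore fail, while nonincreasing ones that differ by a power of $k$ succeed.

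## IV. Uncoordinated Controllers for Inverters

In the distribution system of [1], $\mathbf u_i$ holds the active and reactive power setpoints of inverter $i$, $\mathcal Y_i$ is its operating region, and $\mathbf d_i$ is the local load. The matrix $\mathbf V$ stands for the outer product of the voltage phasors, with the rank constraint removed [13]. The voltage limits make $\mathcal V$ compact. The constraints of (P1) are the power balances $\mathbf h_i(\mathbf V)-\mathbf u_i+\mathbf d_i=\mathbf 0$.

The cost $H$ is a convex quadratic in the substation power. It depends on a single linear functional of $\mathbf V$ and is not strictly convex, which Assumption 1 permits. The interior condition holds whenever some feasible point has every $\mathbf u_i$ in the interior of $\mathcal Y_i$.

Model inverter $i$ by $\tau_i\dot{\mathbf y}_i=\mathbf u_i-\mathbf y_i$, with $\tau_i>0$ and $\mathbf y_i(0)\in\mathcal Y_i$. Assumption 2 then holds for any sampling intervals that are bounded below.

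**Corollary 2.** *In this setting, let each inverter use its own nonincreasing sequence of symmetric $2\times2$ gain matrices, with eigenvalues in $[ck^{-p},k^{-p'}]$, where $0<c\le1$ and $0<p'\le p\le1$. Then the output powers converge to the optimal injections of the relaxed optimal power flow problem. If $p<1$, then*

$$\|\mathbf y_k-\mathbf u^{\rm opt}\|^2=O\big(k^{p-1}+k^{-p'}\log k\big).$$

*Proof.* Condition (s4) holds, so Theorem 1 gives regulation, and the multipliers are bounded. Apply Lemma 2 from step $\lfloor k/2\rfloor$ to step $k$. The radius $R$ is bounded, and $T$ is of order $k^{1-p}$. Since $\tilde\eta_k=O(k^{-p'})$, (13) gives $E=O(k^{-p'}\log k)$. The rate follows from (11) and (12). □

If the relaxation has a rank-one solution, these injections are globally optimal for the AC problem. An inverter may use different decay exponents for active and reactive power, and need not disclose them. The rule $1/(10\sqrt k)$ used in the simulations of [1], which does not satisfy (s3), is covered as well.

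## V. Concluding Remarks and Future Work

The common stepsize of the dual feedback controller can be replaced by two published envelopes and one local rule: a stepsize is never increased. The admissible envelopes were characterized both with and without that rule, and the last-iterate bound behind the results is independent of the stepsize ratios.

Three points are not settled here. The counterexamples have a linear cost in $\mathbf V$ and are not power networks, so weaker conditions may suffice for strictly convex $H$ or for particular feeders. For nonlinear systems, when (s5) holds but (s4) does not, Theorem 1 assumes bounded multipliers. Finally, Theorem 2 uses three nodes, and the exact condition for two nodes with nonincreasing stepsizes remains to be found.
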